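# Guarding learned multi-objective optimizers with a reused validation set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned optimizer for multi-objective optimization (MOO) can be trusted if a guard checks that each of its steps lowers every objective. We determine, up to logarithmic factors, how many validation examples such a guard needs. The optimizer is arbitrary and may adapt to the guard's decisions, but it does not see the examples. Suppose that the $M$ objectives are $L$-smooth with initial gap $\Delta$, that the gradient noise has $L^p$ norm at most $\sigma$ for some $p\in[2,\infty]$, and that $K$ steps must be judged at resolution $\varepsilon$ per unit length. For $\varepsilon\le\min\{\sigma,\sqrt{L\Delta}\}/100$, the optimal dimension-free sample size is
$$\widetilde\Theta\Big(\frac{\sigma^2}{\varepsilon^2}+\sqrt T\,\Big(\frac\sigma\varepsilon\Big)^{p/(p-1)}\Big),\qquad T=\min\Big\{K,\frac{L\Delta}{\varepsilon^2}\Big\}.$$
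For a complete run of polynomial length, this is of order $\varepsilon^{-3}$ under bounded variance. Under bounded noise it is of order $\varepsilon^{-2}$, the size of a single mini-batch. The guard learns weights that undo the overfitting caused by its own decisions. Consequently, an optimizer that proposes a good step with only inverse-polynomial probability reaches a certified $O(\varepsilon)$-Pareto critical point within the same budget, not counting the optimizer's own data.

## 1 Introduction

Multi-objective optimization (MOO) treats several losses of one model at the same time, as in multi-task learning. The losses usually conflict. One therefore looks for a Pareto critical point, preferably along a path on which no objective gets worse.

The basic hand-designed method follows the shortest vector in the convex hull of the gradients [1]. With sampled gradients this direction is biased, and a standard remedy is to enlarge the mini-batches [2]. For a fixed number of smooth objectives, this gives an $\varepsilon$-Pareto critical point from $O(\varepsilon^{-4})$ examples [3]. Under bounded variance, no stochastic first-order method has a better exponent [4].

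Another approach is to learn the update rule [5]. Since a learned rule may fail on a new problem, it is combined with a safeguard [6, 7]. Yang, Yang and Tang [8] brought this approach to MOO. Their learned optimizer, ML2O, maps the gradients and the history to a proposed step. Their guarded method, GML2O, compares the proposal with a step of a dynamic sampling method, DSSMG. It keeps the step whose smallest improvement over the objectives is larger.

The analysis of that guard uses exact objective values, which are unknown expectations. Estimating them raises two difficulties. 1) A fresh batch for each decision makes the guard consume as much data as the hand-designed method. 2) If one validation set is kept, each decision reveals something about it, and an optimizer with memory can come to overfit it.

The second difficulty is the subject of adaptive data analysis. Let $T$ bound the number of accepted steps, and let $\sigma^2/\varepsilon^2$ be the size of one batch. Counting the possible decision histories, as in the Ladder of Blum and Hardt [9], gives a bound of about $T$ batches. Recent analyses of acceptance gates for self-improving agents use this argument [10, 11]. Differential privacy lowers the bound to about $\sqrt T$ batches [12, 13, 14], also for unbounded statistics [15]. Richer multi-criteria feedback is studied in [16]. In smooth optimization $T$ is of order $\varepsilon^{-2}$, so the two approaches give $\varepsilon^{-4}$ and $\varepsilon^{-3}$ examples, even when the noise is bounded.

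In this paper we find the optimal sample size up to logarithms, for smooth objectives and gradient noise with a bounded $p$th moment. Write $p'=p/(p-1)$.

- We construct a reweighted validation guard (RVG) that uses $\widetilde O(\sigma^2/\varepsilon^2+\sqrt T(\sigma/\varepsilon)^{p'})$ examples (Theorem 3.1). The number of objectives and the number of rejected proposals enter only through logarithms. For small $\varepsilon$, every guard needs this many examples up to logarithms, already in dimension $O(\sqrt T)$ (Theorem 5.1). So $\sqrt T$ batches are necessary for $p=2$, and the exponent improves for every $p>2$.
- With RVG, an unreliable learned optimizer provably saves data. Suppose that it proposes a good step with inverse-polynomial probability whenever the current point is not nearly critical. Then $\widetilde O(\varepsilon^{-1-p'})$ examples, besides its own data, give a monotone run to a certified $O(\varepsilon)$-Pareto critical point. For an arbitrary optimizer the bound $\widetilde O(\varepsilon^{-4})$ is retained (Theorem 4.1).
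- If each task has its own data, sampled on demand, the optimal total for $K$ decisions is $\widetilde\Theta(M\sigma^2/\varepsilon^2+\sqrt{MK}(\sigma/\varepsilon)^{p'})$. This holds for $10^4M\le K\le L\Delta/\varepsilon^2$ and $\varepsilon\le\sigma/100$ (Theorems 4.2 and 5.2).

As a by-product, the leaderboard problem of [9] can be solved with error $\widetilde O(n^{-1/2})$ from $n$ examples. This improves the $\widetilde O(n^{-2/5})$ of [14] and matches the lower bound of [9] up to logarithms.

The privacy-based guarantees above make the overfitting negligible. RVG lets it be of constant order and then corrects it. The proof borrows three ideas: charging a randomized test only when it fires [17], passing to the posterior law of the sample [18], and updating a hypothesis only on detected mistakes [19]. The lower bounds adapt the interactive fingerprinting attack of [20, 21]. We prove everything that is needed from these works.

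Section 2 sets up the model. Section 3 presents and analyzes RVG, and Section 4 applies it. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Preliminaries

Let $P$ be an unknown distribution on a measurable space $\Xi$. We write $Ph=\int h\,dP$, and $\|h\|_p$ for the norm of $L^p(P)$. The Euclidean norm is $\|\cdot\|$, the projection onto an interval $I$ is $\operatorname{clip}_I$, and $[M]=\{1,\dots,M\}$. All maps are assumed measurable. Throughout, $p\in[2,\infty]$, and $p'=1$ when $p=\infty$.

We consider the problem
$$\min_{x\in\mathbb R^N}F(x)=(f^1(x),\dots,f^M(x))^T,\qquad f^i(x)=\mathbb E_{\xi\sim P}f^i(x,\xi),$$
with starting point $z_1$. Each $f^i(\cdot,\xi)$ is continuously differentiable.

**Definition 2.1** (Approximate Pareto criticality). Let $\theta(x)$ be the distance from the origin to the convex hull of $\nabla f^1(x),\dots,\nabla f^M(x)$. The point $x$ is *$\varepsilon$-Pareto critical* if $\theta(x)\le\varepsilon$.

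**Assumption 2.1.** For every $i$, the gradient $\nabla f^i$ is $L$-Lipschitz and $f^i(z_1)-\inf f^i\le\Delta$.

**Assumption 2.2.** For every $i$ and $x$, we have $\mathbb E\nabla f^i(x,\xi)=\nabla f^i(x)$, and $\|\nabla f^i(x,\xi)-\nabla f^i(x)\|$ has $L^p$ norm at most $\sigma$.

The case $p=2$ is the noise assumption of [8], and $p=\infty$ means bounded noise. We fix $0<\varepsilon\le\min\{\sigma,\sqrt{L\Delta}\}$ and a failure probability $\beta\in(0,1)$. The notation $\widetilde O$ hides powers of $\log(2KM\sigma/(\varepsilon\beta))$.

The guard of GML2O ranks a step from $z$ to $u$ by its gain
$$G(z,u)=\min_{i\in[M]}\{f^i(z)-f^i(u)\}.$$
The sampling error of each difference scales with $\|u-z\|$. We therefore use a sufficient decrease test for the same quantity, with margin proportional to
$$\ell(z,u)=\max\{\|u-z\|,\ \varepsilon/L\}.$$
We call the step *strong* if $G(z,u)\ge3\varepsilon\,\ell(z,u)$.

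**Definition 2.2** (Guard). A guard holds $n$ independent examples from $P$ and can evaluate their losses. In each of at most $K$ rounds, an optimizer proposes a point $u_k$. The guard either accepts, so that $z_{k+1}=u_k$, or rejects, so that $z_{k+1}=z_k$. The optimizer may know $P$. It may use all earlier decisions and a random seed that is independent of the guard's examples and coins.

The guard is *$(\varepsilon,\beta)$-valid* if, for every problem satisfying Assumptions 2.1 and 2.2 and every optimizer, the following hold with probability at least $1-\beta$:

(a) every accepted step satisfies $G(z_k,u_k)>\varepsilon\,\ell(z_k,u_k)$;

(b) every strong step is accepted.

The seed may include the optimizer's weights and its own training data. Condition (b) forces the guard to accept an accurate multi-gradient step, as the next lemma shows.

**Lemma 2.1.** Suppose that $\|y^i-\nabla f^i(z)\|\le\varepsilon$ for all $i$. Let $d$ be the shortest vector in the convex hull of the $y^i$. Then $|\|d\|-\theta(z)|\le\varepsilon$. If $\|d\|\ge8\varepsilon$, the step to $u=z-d/L$ is strong.

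*Proof.* Corresponding convex combinations differ by at most $\varepsilon$, which gives the first claim. Optimality of $d$ gives $(y^i)^Td\ge\|d\|^2$. By smoothness,
$$f^i(z)-f^i(u)\ge\frac{\|d\|^2-\varepsilon\|d\|}{L}-\frac{\|d\|^2}{2L}\ge3\varepsilon\frac{\|d\|}L=3\varepsilon\,\ell(z,u).\qquad\blacksquare$$

With exact gradients, the same computation shows that a strong step exists whenever $\theta(z)\ge6\varepsilon$.

## 3 RVG

### 3.1 The method

We first isolate the statistical task of the guard.

**Definition 3.1** (Threshold game). Fix $K$, $M$, $T\ge1$ and $\delta\in(0,1]$. In each of at most $K$ rounds, a challenger names functions $X^1,\dots,X^M$ on $\Xi$ with $\|X^i-PX^i\|_p\le1$. They may depend on $P$, the earlier decisions and an independent seed. A responder holding examples from $P$ accepts or rejects. Put $\mu=\min_iPX^i$. An acceptance is *correct* if $\mu>-\delta$, and a rejection is *correct* if $\mu<\delta$. It is promised that no sequence of correct decisions contains more than $T$ acceptances.

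**Lemma 3.1.** Under Assumptions 2.1 and 2.2, the protocol of Definition 2.2 is a threshold game with $\delta=\varepsilon/\sigma$ and $T=\min\{K,L\Delta/\varepsilon^2\}$. All decisions are correct exactly when (a) and (b) hold.

*Proof.* For a step from $z$ to $u$, write $\ell=\ell(z,u)$ and
$$X^i(\xi)=\frac{f^i(z,\xi)-f^i(u,\xi)-2\varepsilon\ell}{\sigma\ell}.\tag{1}$$
Integrating the gradient noise along the segment and using Minkowski's inequality gives $\|X^i-PX^i\|_p\le1$. The conditions $\mu>-\delta$ and $\mu<\delta$ read $G>\varepsilon\ell$ and $G<3\varepsilon\ell$. Each correct acceptance lowers $f^1$ by more than $\varepsilon^2/L$, so the promise holds. ∎

RVG splits its examples into a chain of blocks. The first block makes the decisions, and each further block audits the previous one. When two neighbours disagree, both are reweighted. Disagreements become rarer along the chain, so the last block reveals almost nothing and stays accurate.

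The parameters are
$$J=\lfloor\log_2T\rfloor+1,\qquad a=\frac\delta{14J},\qquad\kappa=\frac a{450},\qquad B_j=2^{J-j},\qquad t_j=(6j-2)a\quad(0\le j\le J),$$
$$R=1+(2/\delta)^{1/(p-1)},\qquad H=(2MJ+1)(K+2^J),\qquad\Lambda=\log\frac{14HR}{a\beta},$$
where $R=2$ if $p=\infty$. There are $J$ independent blocks $S_1,\dots,S_J$, each of size
$$m=\Big\lceil\frac{2\cdot10^4J\Lambda}{a^2}+\frac{64R\Lambda^2\sqrt T}a\Big\rceil.\tag{2}$$
Block $j$ has a weight function $w_j:\Xi\to[1/2,2]$, initially equal to $1$. Its estimate of $Pg$ is
$$E_j(g)=\frac1m\sum_{\xi\in S_j}w_j(\xi)g(\xi).$$
A *test* of a number $s$ uses a fresh coin and *fires* with probability $(1+e^{-2\Lambda s/a})^{-1}$.

**Algorithm 1: one round of RVG**

1. Receive $X^1,\dots,X^M$ and put $q^i=\operatorname{clip}_{[-R,R]}X^i$.
2. Sweep through all $j\in[J-1]$ and $g\in\{\pm q^1,\dots,\pm q^M\}$ in a fixed order. For each pair, run a test, said to be of type $j$, of
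$$s_j(g)=\min\{E_{j+1}(g)-t_j,\ t_j-E_j(g)\}-2a.$$
If it fires, make the pointwise updates
$$w_j\leftarrow\operatorname{clip}_{[1/2,2]}(w_j+\kappa g),\qquad w_{j+1}\leftarrow\operatorname{clip}_{[1/2,2]}(w_{j+1}-\kappa g/2),\tag{3}$$
and restart the sweep.
3. After a complete sweep without firing, run a test of $\min_iE_1(q^i)$, said to be of type $0$. Accept if and only if it fires.

As soon as the tests of some type $j$ have fired $B_j$ times in total, RVG halts and rejects all remaining proposals.

**Remark 3.1.** Only the values of $w_j$ on $S_j$ have to be stored, and each proposal needs one evaluation of the losses on the validation set. For the analysis we regard $w_j$ as a function on all of $\Xi$.

### 3.2 Analysis

We condition on the challenger's seed and study a *monitored run*. Put $E_{J+1}(g)=Pg$ and let the sweep include $j=J$. If a test of type $J$ fires, only $w_J$ is updated, and the run halts because $B_J=1$. If no such test fires, the monitored run makes the same decisions as Algorithm 1 with the same coins. It is therefore enough to show that, with probability at least $1-\beta$, the monitored run never halts and makes only correct decisions.

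Every sweep ends with a firing or with a decision. Hence the run contains at most $H$ tests. At most $\sum_{j=0}^JB_j\le4T$ of them fire.

The *transcript* $\omega$ is the list of all test outcomes, and it ranges over a finite set. Each prefix of $\omega$ determines the current functions $q^i$ and $w_j$, as well as the next test. We write $S=(S_1,\dots,S_J)$.

Let $\mathcal E$ be the event that every test that fires has $s>-a$ and every other test has $s<a$. Each test violates this with conditional probability at most $e^{-2\Lambda}$. Thus
$$\Pr(\mathcal E^c)\le He^{-2\Lambda}.\tag{4}$$

**Lemma 3.2.** Each $q^i$ has variance at most $1$ under $P$. On $\mathcal E$, every decision made in Step 3 of the monitored run is correct.

*Proof.* Clipping is $1$-Lipschitz, so it does not increase the variance.

We claim that $PX^i\ge\delta$ implies $Pq^i\ge\delta/2$. Put $Y=X^i-PX^i$. Monotonicity of clipping and $\delta\le1$ give
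$$q^i\ge\operatorname{clip}_{[-R,R]}(\delta+Y)\ge\delta+Y-(Y-(R-1))_+.$$
The positive part has mean at most $(R-1)^{1-p}=\delta/2$ for finite $p$, and it vanishes for $p=\infty$. This proves the claim. By symmetry, $PX^i\le-\delta$ implies $P(-q^i)\ge\delta/2$.

Consider the last sweep of a round, and a function $g$ in it with $Pg\ge\delta/2$. Then $E_{J+1}(g)\ge7Ja\ge t_J+3a$. On $\mathcal E$ we have $s_j(g)<a$ for all $j\in[J]$. Therefore
$$E_{j+1}(g)\ge t_j+3a\quad\Longrightarrow\quad E_j(g)>t_j-3a=t_{j-1}+3a.$$
Downward induction gives $E_1(g)>t_0+3a=a$.

If $\mu\ge\delta$, it follows that $\min_iE_1(q^i)>a$, and the round is accepted. If $\mu\le-\delta$, then $\min_iE_1(q^i)<-a$, and the round is rejected. ∎

It remains to show that the run does not halt. Let $\xi_{j,1}$ be the first example of $S_j$, and define
$$\rho_j(\xi)=\frac{\Pr(\omega\mid\xi_{j,1}=\xi)}{\Pr(\omega)},\qquad\bar\rho_j=\operatorname{clip}_{[1/2,2]}\rho_j.$$
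Thus $\rho_j$ is the posterior density of one example given the *complete* transcript. The algorithm is symmetric within each block. So for every bounded function $h$ determined by $\omega$,
$$\mathbb E\Big[\frac1m\sum_{\xi\in S_j}h(\xi)\,\Big|\,\omega\Big]=P(\rho_jh).\tag{5}$$
The weights $1/\rho_j$ would remove the overfitting exactly. The next two lemmas show that they essentially lie in $[1/2,2]$ and are close to $1$ on average.

**Lemma 3.3.** For each $j\in[J]$, with probability at least $1-11e^{-\Lambda}$,
$$P|\rho_j-\bar\rho_j|\le e^{-\Lambda}.\tag{6}$$

*Proof.* Let $S$ and $S'$ differ in one example. Given the same prefix of the transcript, the next tested number differs by at most $4R/m$. The log-odds of firing therefore differ by some $h$ with $|h|\le\eta:=8R\Lambda/(am)$. Put $\nu=4\Lambda$ and $c=(\nu\eta)^2$. By (2), $\nu\eta\le1/(2\sqrt T)$.

Let $b\in\{0,1\}$ be the outcome of this test, and let $\pi$ be its firing probability under $S$. The likelihood ratio of $b$ under $S'$ against $S$ is $Z=e^{hb}/\mathbb E_Se^{hb}$. By Jensen's inequality the denominator is at least $e^{\pi h}$. Hence
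$$\mathbb E_S[Z^\nu e^{-cb}]\le\big(1+\pi(e^{\nu h-c}-1)\big)e^{-\pi\nu h}\le\exp\big(\pi(e^{\nu h-c}-1-\nu h)\big)\le1.$$
The last step uses $e^{y-y^2}\le1+y$ for $|y|\le1/2$.

The product of the factors $Z^\nu e^{-cb}$ over successive tests is thus a supermartingale. At most $4T$ tests fire, so
$$\sum_\omega\Pr(\omega\mid S')^\nu\Pr(\omega\mid S)^{1-\nu}\le e^{4Tc}\le e.\tag{7}$$

Now let $S$ be random, and obtain $S'$ by replacing $\xi_{j,1}$ with a fixed $\xi$. The map $(u,v)\mapsto u^\nu v^{1-\nu}$ is jointly convex. Averaging (7), in both orders of $S$ and $S'$, gives
$$\mathbb E\rho_j(\xi)^\nu\le e,\qquad\mathbb E\rho_j(\xi)^{1-\nu}\le e.$$
Pointwise, $|\rho_j-\bar\rho_j|\le2^{1-\nu}(\rho_j^\nu+\rho_j^{1-\nu})$. Therefore $\mathbb E\,P|\rho_j-\bar\rho_j|\le4e\,2^{-4\Lambda}\le11e^{-2\Lambda}$, and Markov's inequality gives (6). ∎

**Lemma 3.4.** For each $j\in[J]$, with probability at least $1-e^{-\Lambda}$,
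$$P\frac{(\bar\rho_j-1)^2}{\bar\rho_j}\le\frac{40B_j\Lambda}m.\tag{8}$$

*Proof.* Only tests of types $j-1$ and $j$ read $S_j$, and at most $B_{j-1}+B_j=3B_j$ of them fire. Define a reference run, with law $\Pr_0$, in which these tests are replaced by independent coins that fire with probability $1/(H+1)$. Its transcript is independent of $S_j$.

Along any transcript, the replacement coins contribute a factor of at least $e^{-1}(H+1)^{-3B_j}$ to the probability. The original tests contribute at most $1$, and all other factors agree. Integrating over the other blocks, we obtain
$$\Pr(\omega\mid S_j)\le e(H+1)^{3B_j}\,{\Pr}_0(\omega).$$
The transcripts with $\Pr_0(\omega)>e^\Lambda\Pr(\omega)$ have total probability at most $e^{-\Lambda}$. For every other transcript, the posterior density of $S_j$ with respect to $P^m$ is at most
$$e^{1+\Lambda}(H+1)^{3B_j}\le e^{5B_j\Lambda}.$$
Its relative entropy is then at most $5B_j\Lambda$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. With $\varphi(t)=t\log t-t+1$, this gives $P\varphi(\rho_j)\le5B_j\Lambda/m$.

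Finally, $\varphi''\ge1/2$ on $[1/2,2]$, so $\varphi(\rho_j)\ge\varphi(\bar\rho_j)\ge(\bar\rho_j-1)^2/4$. Since $1/\bar\rho_j\le2$, inequality (8) follows. ∎

Call $\omega$ *regular* if $\Pr(\mathcal E^c\mid\omega)\le e^{-\Lambda}$ and both (6) and (8) hold for all $j\in[J]$.

**Lemma 3.5.** In a regular transcript, each type $j\in[J]$ fires fewer than $B_j$ times.

*Proof.* Fix a regular $\omega$. This fixes the functions $\bar\rho_j$ and the whole sequence of weights, so the argument below is deterministic. Along that sequence, consider
$$\Phi=\sum_{j=1}^J\frac1{B_j}P\Big[\bar\rho_j\Big(w_j-\frac1{\bar\rho_j}\Big)^2\Big].$$
By (8) and (2), its initial value is at most $40J\Lambda/m\le a^2/500$.

Consider a firing of type $j\in[J]$ on a function $g$. Using the weights just before the update, put $h_l=w_l\bar\rho_l\in[1/4,4]$ for $l\in[J]$, and put $h_{J+1}=1$. On $\mathcal E$ we have
$$E_j(g)<t_j-a,\qquad E_{j+1}(g)>t_j+a.$$
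Both estimates always lie in $[-2R,2R]$, and $0<t_j-a<t_j+a\le1$. Take conditional expectations given $\omega$, and apply (5) and (6). The event $\mathcal E^c$ costs at most $3Re^{-\Lambda}$, and replacing $\rho$ by $\bar\rho$ costs at most $2Re^{-\Lambda}$. Since $5Re^{-\Lambda}\le a/2$, we get
$$P(h_jg)\le t_j-a/2,\qquad P(h_{j+1}g)\ge t_j+a/2.\tag{9}$$

These inequalities also bound the second moment of $g$. Its variance is at most $1$, so its covariance with each $h_l$ is at most $2$ in absolute value. Hence (9) gives $Pg\cdot Ph_j\le3$ and $Pg\cdot Ph_{j+1}\ge-2$. It follows that $|Pg|\le12$ and $P(g^2)\le150$.

Put $A_l=P(h_lg)-Pg$. Then $A_{J+1}=0$, and $A_{j+1}-A_j\ge a$ by (9). The clipping in (3) cannot increase $\Phi$, because $1/\bar\rho_l\in[1/2,2]$. Expanding the squares and using $B_{j+1}=B_j/2$, we find that $\Phi$ changes by at most
$$\frac{2\kappa A_j+300\kappa^2}{B_j}+\frac{-2\kappa A_{j+1}+150\kappa^2}{B_j}\le\frac{-2\kappa a+450\kappa^2}{B_j}=-\frac{a^2}{450B_j}.$$
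For $j=J$ there is no second update, and the bound holds because $A_{J+1}=0$.

Thus $\Phi$ never increases, and $B_j$ firings of type $j$ would lower it by at least $a^2/450$. This is impossible, since $\Phi\ge0$. ∎

We can now prove the main upper bound.

**Theorem 3.1.** In every threshold game, all decisions of RVG are correct with probability at least $1-\beta$. The number of examples is
$$n=Jm=O\big(J^4\Lambda\,\delta^{-2}+J^2\Lambda^2\sqrt T\,\delta^{-p'}\big),$$
with an absolute constant. In particular, under Assumptions 2.1 and 2.2, RVG is an $(\varepsilon,\beta)$-valid guard in every dimension with
$$n=\widetilde O\Big(\frac{\sigma^2}{\varepsilon^2}+\sqrt T\Big(\frac\sigma\varepsilon\Big)^{p'}\Big),\qquad T=\min\Big\{K,\frac{L\Delta}{\varepsilon^2}\Big\}.$$

*Proof.* By (4) and Markov's inequality, $\Pr(\mathcal E^c\mid\omega)>e^{-\Lambda}$ has probability at most $He^{-\Lambda}$. Combine this with (4) and Lemmas 3.3 and 3.4. The probability that $\mathcal E$ fails or $\omega$ is not regular is at most
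$$(2H+12J)e^{-\Lambda}\le14He^{-\Lambda}\le\beta.$$
Outside this event, Lemma 3.5 shows that no type $j\ge1$ causes a halt. By Lemma 3.2 all decisions are correct. The promise then limits the acceptances to $T<B_0$, so type $0$ causes no halt either.

The size bound follows from (2) and $R\le3\delta^{1-p'}$. The last statement follows from Lemma 3.1. ∎

## 4 Guarded learning with RVG

### 4.1 RGML2O

We combine RVG with a learned optimizer and a sampled multi-gradient fallback, following the design of GML2O. Rejections cost only logarithmically, so the learned optimizer can be given many attempts before the fallback is called. We call the resulting method RGML2O.

Let $T_0=\lfloor L\Delta/\varepsilon^2\rfloor+1$, fix an integer $W\ge1$, and run RVG with $K=(W+1)T_0$. A *fallback batch* consists of $\lceil8\log(MT_0/\beta)\rceil$ groups of $\lceil36\sigma^2/\varepsilon^2\rceil$ fresh examples. For each $i$, compute the mean gradient of every group at the current point. Let $y^i$ be a group mean that lies within $2\varepsilon/3$ of more than half of the group means, or $0$ if there is none. This is the usual median-of-means estimate.

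**Algorithm 2: RGML2O.** Repeat the following stage at most $T_0$ times, with current point $z$.

1. Submit up to $W$ proposals of the learned optimizer to RVG. End the stage when one is accepted.
2. If all are rejected, draw a fallback batch and compute $d$ as in Lemma 2.1.
3. If $\|d\|\le8\varepsilon$, return $z$. Otherwise submit $z-d/L$ to RVG.

Call the learned optimizer *$\gamma$-useful* if, whenever $\theta(z)>7\varepsilon$, its next proposal is strong with probability at least $\gamma$, conditionally on the history of the run.

**Theorem 4.1.** Suppose that Assumptions 2.1 and 2.2 hold.

(a) For every learned optimizer, with probability at least $1-2\beta$, each accepted step lowers all objectives and RGML2O returns a $9\varepsilon$-Pareto critical point. It draws $\widetilde O(L\Delta\sigma^2/\varepsilon^4)$ examples.

(b) Suppose also that the optimizer is $\gamma$-useful and $W=\lceil\gamma^{-1}\log(T_0/\beta)\rceil$. Then, with probability at least $1-3\beta$, the same conclusions hold with only
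$$\widetilde O\Big(\frac{\sigma^2}{\varepsilon^2}+\frac{\sqrt{L\Delta}}\varepsilon\Big(\frac\sigma\varepsilon\Big)^{p'}\Big)$$
examples. The dependence on $1/\gamma$ is polylogarithmic.

Neither count includes the learned optimizer's own data.

*Proof.* By Chebyshev's inequality, a group mean is within $\varepsilon/3$ of the gradient with probability at least $3/4$. By Hoeffding's inequality, with probability at least $1-\beta$, more than half of the groups have this property for every objective in every fallback call. Two majorities intersect, so then $\|y^i-\nabla f^i(z)\|\le\varepsilon$.

The learned optimizer and the fallback together form an optimizer in the sense of Definition 2.2. Hence all decisions are correct with probability at least $1-\beta$. On both events, Lemma 2.1 shows that each stage either accepts a step or returns a point with $\theta(z)\le9\varepsilon$. There are fewer than $T_0$ acceptances, so a point is returned. Adding at most $T_0$ fallback batches to the bound of Theorem 3.1, and using $p'\le2$, proves (a).

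For (b), the probability that some stage with $\theta(z)>7\varepsilon$ contains $W$ learned proposals that are not strong is at most $T_0(1-\gamma)^W\le\beta$. Otherwise the first fallback call occurs at a point with $\theta(z)\le7\varepsilon$. There $\|d\|\le8\varepsilon$, so only one fallback batch is drawn. ∎

### 4.2 Separate data for each task

Suppose now that $f^i$ is an expectation under its own distribution $P^i$, and that Assumption 2.2 holds for each task under $P^i$. The guard may request examples of any task at any time. We bound the total number of requests.

**Theorem 4.2.** For $K\ge M$, there is an $(\varepsilon,\beta)$-valid guard in this model that draws at most
$$\widetilde O\Big(M\frac{\sigma^2}{\varepsilon^2}+\sqrt{MK}\Big(\frac\sigma\varepsilon\Big)^{p'}\Big)$$
examples.

*Proof.* Give task $i$ its own copy of RVG, applied to the single function $-X^i$ from (1). Interpret an acceptance by this copy as a veto. Consult the tasks in order, reject the step at the first veto, and accept it if there is none. A correct veto means $P^iX^i<\delta$, and a correct non-veto means $P^iX^i>-\delta$. So the combined decision is correct if all copies are.

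Start each task with $T=1$. When a copy has issued $T$ vetoes, replace it by a copy with fresh examples and twice the value of $T$. From the viewpoint of one copy, the rest of the system is a challenger with an independent seed. There are at most $M(1+\log_2(K+1))$ possible copies, and we divide $\beta$ among them. Theorem 3.1 gives validity.

If task $i$ issues $K_i$ vetoes, its last copy has $T\le K_i+1$. Its copies therefore draw $\widetilde O(\delta^{-2}+\sqrt{K_i+1}\,\delta^{-p'})$ examples. Each round has at most one veto, so $\sum_i\sqrt{K_i+1}\le\sqrt{M(K+M)}\le\sqrt{2MK}$. ∎

### 4.3 Leaderboards

In the leaderboard problem [9], losses $g_1,\dots,g_K:\Xi\to[0,1]$ are submitted adaptively. After the $k$th submission, one must report an estimate of $\min_{l\le k}Pg_l$.

**Corollary 4.1.** For $\delta\in(0,1]$, a sample of size $O(\delta^{-2}\log^5(2K/(\delta\beta)))$ suffices to make all $K$ reports accurate to within $2\delta$, with probability at least $1-\beta$.

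*Proof.* Keep a record $v$, initially $1$. On submission $k$, give RVG the function $X=v-\delta-g_k$. After an acceptance, lower $v$ by $\delta$ and repeat. After a rejection, report $v$.

A correct acceptance means $Pg_k<v$ before the decrease. So there are at most $1+1/\delta$ of them, and the best loss is at most $v+\delta$ at every report. A correct rejection means $Pg_k>v-2\delta$, and this remains true as $v$ decreases. Now apply Theorem 3.1 with $M=1$, $p=\infty$, $T=1+1/\delta$ and $K+\lceil T\rceil$ rounds. ∎

## 5 Lower bounds

The results of this section hold even if condition (a) of Definition 2.2 is weakened to $G(z_k,u_k)\ge0$. They thus apply to every guard that accepts strong steps and harms no objective. The letter $c$, without indices, denotes positive absolute constants.

### 5.1 A sign game

A *sign game of length $T'$* consists of a finite family $(h_v)_{v\in\mathcal V}$ of functions on $\Xi$, a random distribution $P$, and a challenger who knows $P$. We require
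$$|Ph_v|\le6\varepsilon,\qquad\|h_v\|_p\le\sigma/8\qquad(v\in\mathcal V).\tag{10}$$
The challenger adaptively names at most $T'$ labels $v_t$. After each label, a responder holding $n$ examples from $P$ answers $b_t\in\{\pm1\}$. The responder wins if $b_t=\operatorname{sign}(Ph_{v_t})$ whenever $|Ph_{v_t}|\ge3\varepsilon$.

**Lemma 5.1.** Let $\varepsilon\le\sigma/100$ and let $T'\ge1$ be an integer. There is a sign game of length $T'$ with $\log|\mathcal V|=O(\sqrt{T'})$ in which winning with probability at least $0.85$ requires
$$n\ge c\Big(\frac{\sigma^2}{\varepsilon^2}+\sqrt{T'}\Big(\frac\sigma\varepsilon\Big)^{p'}\Big).$$

*Proof.* It suffices to give one game for each term.

*First term.* Use one label, with $h(\xi)=\sigma\xi/8$. Here $\xi$ is a sign whose mean is $\lambda$ or $-\lambda$ with equal probability, and $\lambda=48\varepsilon/\sigma<1/2$. The relative entropy between the two laws is at most $4\lambda^2$. Winning with probability $0.85$ requires total variation distance at least $0.7$ between their $n$-fold products. Pinsker's inequality gives $n\ge1/(5\lambda^2)$.

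*Second term.* We run a version of the attack of [20, 21] on a rare part of the population. Put
$$\pi=(48\varepsilon/\sigma)^{p'},\qquad D=\lceil10^4\sqrt{T'}\rceil.$$
Draw independent uniform keys $\zeta^1,\dots,\zeta^D\in\{\pm1\}^{T'}$. Let $P$ give mass $\pi/D$ to each pair $(l,\zeta^l)$ and mass $1-\pi$ to a null example. The labels are the pairs $v=(t,o)\in[T']\times\{\pm1\}^D$. Set $h_v=0$ on the null example and
$$h_{(t,o)}(l,\zeta)=(6\varepsilon/\pi)\,o_l\zeta_t.$$
Then (10) holds.

The challenger keeps a score for each $l\in[D]$, initially $0$. An index is *active* until its score first reaches $20\sqrt{T'}$. Phase $t$ proceeds as follows.

1. With probability $1/3$ each, let $\mu_t$ be $3/4$, or $-3/4$, or uniform on $(-3/4,3/4)$.
2. Draw independent signs $c_{t,l}$ of mean $\mu_t$. Overwrite those of inactive indices by $1$.
3. Name the label $(t,o)$ with $o_l=c_{t,l}\zeta^l_t$. Then $Ph_{v_t}=6\varepsilon\bar c_t$, where $\bar c_t=D^{-1}\sum_lc_{t,l}$.
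4. If $|\mu_t|<3/4$, add $b_t(c_{t,l}-\mu_t)/(1-\mu_t^2)$ to the score of each active $l$.

Increments are at most $4$ in absolute value, so no score exceeds $24\sqrt{T'}$.

Let $U$ be the set of indices that occur in the responder's sample. Then $\mathbb E|U|\le n\pi$. We may assume $n\pi\le D/400$, since otherwise the desired bound holds.

Let $\mathcal G_t$ be generated by the responder's sample and coins and by all variables of earlier phases. For $l\notin U$, the bits $\zeta^l_t$ are uniform and independent of $\mathcal G_t$. Hence the entries $o_l$ with $l\notin U$ are uniform and independent of $\mathcal G_t$, $\mu_t$ and the signs $c_{t,\cdot}$. Given $\mathcal G_t$, the answer $b_t$ is thus a randomized function of the signs $c_{t,l}$ with $l\in U$ active.

It follows that, conditionally on the sample, the score of each $l\notin U$ is a martingale. Its increments have conditional variance at most $\frac13\cdot\frac{16}7<1$. By Doob's inequality, such an index becomes inactive with probability at most $1/400$. The expected fraction of inactive indices is therefore at most $1/200$, and
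$$\mathbb E|\bar c_t-\mu_t|\le D^{-1/2}+2/200\le0.02.$$
Let $\mathrm{err}_t$ be the probability that $|\mu_t|=3/4$ and $b_t\ne\operatorname{sign}\mu_t$. In that event, either the responder loses or $|\bar c_t-\mu_t|>1/4$. Hence $\mathrm{err}_t\le0.15+0.08=0.23$.

The function $\phi(\mu)=\mathbb E[b_t\mid\mathcal G_t,\mu_t=\mu]$ is a polynomial. Differentiating the product law of the signs gives
$$\phi'(\mu)=\mathbb E\Big[b_t\sum_{l\in U\text{ active}}\frac{c_{t,l}-\mu}{1-\mu^2}\,\Big|\,\mathcal G_t,\ \mu_t=\mu\Big].$$
So the expected increase of the total score of $U$ in phase $t$ is
$$\frac13\cdot\frac23\,\mathbb E\big[\phi(3/4)-\phi(-3/4)\big]=\frac49(1-3\,\mathrm{err}_t)\ge\frac18.$$
Summing over the phases gives $T'/8\le24\sqrt{T'}\,n\pi$. Therefore $n\ge\sqrt{T'}/(192\pi)\ge c\sqrt{T'}(\sigma/\varepsilon)^{p'}$. ∎

### 5.2 Optimality of the guards

We now realize the sign game inside a fixed smooth problem.

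**Theorem 5.1.** Let $M,K\ge1$, $\varepsilon\le\min\{\sigma,\sqrt{L\Delta}\}/100$ and $T=\min\{K,L\Delta/\varepsilon^2\}$. There is a dimension $N=O(\sqrt T)$ in which every $(\varepsilon,1/10)$-valid guard needs
$$n\ge c\Big(\frac{\sigma^2}{\varepsilon^2}+\sqrt T\Big(\frac\sigma\varepsilon\Big)^{p'}\Big)$$
examples, even if it sees the entire loss function of each example.

*Proof.* Put $T'=\max\{1,\lfloor T/5000\rfloor\}\ge T/10^4$ and take the game of Lemma 5.1. Choose unit vectors $(y_v)_{v\in\mathcal V}$ at mutual distance at least $1$. Normalized random sign vectors and Hoeffding's inequality show that they exist in dimension $O(1+\log|\mathcal V|)=O(\sqrt T)$.

Let $\psi(y)=(1-4\|y\|^2)_+^2$. This function is supported in the ball of radius $1/2$. Its gradient is bounded by $4$ and is $32$-Lipschitz. Define $\chi$ by $\chi(0)=0$ and $\chi'(\tau)=\operatorname{clip}_{[0,1]}(T'+1-\tau)$. With $r=192\varepsilon/L$, $x=(y,\tau)$ and $z_1=0$, let all $M$ objectives have the loss
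$$f(x,\xi)=-r\sum_{v\in\mathcal V}h_v(\xi)\,\psi(y/r-y_v)-11\varepsilon r\,\chi(\tau/r).\tag{11}$$

The supports of the bumps have disjoint interiors. By (10), the population gradient is Lipschitz with constant $32\cdot6\varepsilon/r=L$. The gradient noise has $L^p$ norm at most $4\cdot2\cdot\sigma/8=\sigma$. The initial gap is at most
$$6\varepsilon r+11\varepsilon r(T'+1/2)\le23\varepsilon rT'=4416\,T'\varepsilon^2/L\le\Delta.$$
Thus Assumptions 2.1 and 2.2 hold.

The optimizer plays the challenger. To name $v$ at the point $(0,\tau)$, it proposes $(ry_v,\tau)$. This step has length $r\ge\varepsilon/L$ and gain $rPh_v$. It must be accepted if $Ph_v\ge3\varepsilon$ and rejected if $Ph_v\le-3\varepsilon$. We read acceptance as the answer $+1$.

If the step is accepted and another phase remains, the optimizer proposes $(0,\tau+r)$. This step has length $\sqrt2\,r$ and gain at least $11\varepsilon r-6\varepsilon r>3\sqrt2\,\varepsilon r$. It is strong and must be accepted. At most $2T'-1\le K$ rounds are used.

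All proposals are determined by the labels and the decisions. A valid guard therefore yields a responder that wins with probability at least $0.9$, and Lemma 5.1 applies. ∎

**Theorem 5.2.** In the model of Section 4.2, let $\varepsilon\le\sigma/100$ and $10^4M\le K\le L\Delta/\varepsilon^2$. Every guard that is $(\varepsilon,1/10)$-valid in all dimensions and draws at most $n$ examples satisfies
$$n\ge c\Big(M\frac{\sigma^2}{\varepsilon^2}+\sqrt{MK}\Big(\frac\sigma\varepsilon\Big)^{p'}\Big).$$

*Proof.* Take $M$ independent copies of the game of Lemma 5.1 with disjoint label sets. Give each the length $T''=\lfloor K/(5000M)\rfloor\ge K/(10^4M)$. Use (11) with the union of the label sets and $T'=MT''$. In the loss of task $i$, the coefficient of a bump is $h_v(\xi)$ if $v$ belongs to game $i$, and the constant $6\varepsilon$ otherwise.

The assumptions hold as in the proof of Theorem 5.1. The proposal for a label $v$ of game $i$ has gain $rP^ih_v$, and the return steps remain strong. The optimizer plays the games one after another.

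For some task $i$, the expected number of requested examples is at most $n/M$. By Markov's inequality, the guard requests more than $n_0=\lfloor20n/M\rfloor$ examples of that task with probability at most $1/20$. A responder for game $i$ holding $n_0$ examples can simulate the guard and all the other games, answering arbitrarily if its examples run out. It wins with probability at least $0.85$. Lemma 5.1 gives
$$\frac{20n}M\ge c\Big(\frac{\sigma^2}{\varepsilon^2}+\sqrt{T''}\Big(\frac\sigma\varepsilon\Big)^{p'}\Big),$$
which proves the claim. ∎

## 6 Conclusion

We determined, up to logarithmic factors, how much validation data is needed to guard every step of an arbitrary learned optimizer on smooth stochastic MOO problems. For a complete run of polynomial length, the exponent of $1/\varepsilon$ is $1+p/(p-1)$. It falls from $3$ under bounded variance to $2$ under bounded noise. The same budget turns an optimizer that is only occasionally right into a monotone method with a certificate of approximate Pareto criticality.

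Several questions remain. The constants and logarithms in (2) were not optimized, and RVG has not been tested numerically. Our lower bounds concern guards that judge every step, so they do not show that Theorem 4.1(b) is optimal among methods that only return a final point. For separate task data, we have matching bounds only when $10^4M\le K\le L\Delta/\varepsilon^2$.

## References

[1] J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 2000.

[2] S. Liu and L. N. Vicente. The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. *Ann. Oper. Res.*, 2024.

[3] L. Chen. Improved convergence rates for stochastic multi-gradient descent which close the gap: a proof by AI. arXiv:2607.18174, 2026.

[4] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

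[5] M. Andrychowicz et al. Learning to learn by gradient descent by gradient descent. *NeurIPS*, 2016.

[6] H. Heaton, X. Chen, Z. Wang and W. Yin. Safeguarded learned convex optimization. *AAAI*, 2023.

[7] I. Prémont-Schwarz, J. Vítků and J. Feyereisl. A simple guard for learned optimizers. *ICML*, 2022.

[8] L. Yang, X. Yang and L. Tang. Learning to optimize by multi-gradient for multi-objective optimization. arXiv:2311.00559, 2023.

[9] A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. *ICML*, 2015.

[10] J. Hamm and Y. Zhang. TAME: a unified acceptance model for self-improvement loops with statistical guarantees. arXiv:2611.40416, 2026.

[11] Y. Wang et al. Certified long-horizon code agent evolution via validation-gated skill optimization. arXiv:2609.32990, 2026.

[12] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

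[13] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

[14] M. Hardt. Climbing a shaky ladder: better adaptive risk estimation. arXiv:1706.02733, 2017.

[15] V. Feldman and T. Steinke. Generalization for adaptively-chosen estimators via stable median. *COLT*, 2017.

[16] Y. Allouah and J. Duchi. How reusable are benchmarks with richer feedback? arXiv:2609.32109, 2026.

[17] E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. *NeurIPS*, 2023.

[18] C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. *ITCS*, 2020.

[19] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[20] M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.

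[21] T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
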